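# The quadratic penalty relaxation of the multivariate Potts problem – a sharp factor of two and the critical penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise constant images are often recovered from indirect data by minimizing the Potts energy. Splitting methods keep one copy of the image per difference direction and tie the copies together by a quadratic penalty with parameter $\rho$. We determine how far the minimum of this relaxation can lie below the Potts minimum. Over all image sizes, the worst-case ratio of the two minima is at least two for every $\rho$, and it tends to exactly two as $\rho\to\infty$. For $n\times n$ images, it exceeds one by a quantity of exact order $\min\{1,\sqrt{n/\rho},\,n^2/\rho\}$. The relaxation is therefore uniformly accurate if and only if the penalty grows faster than the image width. The results hold for every finite direction system containing the coordinate directions.

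*Keywords:* Potts model, piecewise constant Mumford–Shah model, directional splitting, quadratic penalty, relaxation gap.

*AMS subject classifications:* 94A08, 68U10, 65K10, 90C26.

## 1 Introduction

Deblurring, tomography and segmentation often concern objects made of homogeneous regions. The Potts model, or piecewise constant Mumford–Shah model [13], recovers such an object from data $f$ by minimizing
$$\|Au-f\|^2+\gamma\|\nabla u\|_0 .$$
Here $A$ describes the measurement, and $\|\nabla u\|_0$ is the length of the jump set. On a pixel grid, this length becomes a weighted count of jumps in finitely many directions.

Jumps in a single direction can be handled by dynamic programming. This suggests using one copy of the image per direction and charging each copy only for jumps in its own direction. Kiefer, Storath and Weinmann [11] couple the copies by a quadratic penalty with parameter $\rho$. They propose the resulting problem, with fixed $\rho$, as a substitute for the Potts problem.

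We ask how much energy this substitution can hide. For a fixed instance the gap closes as $\rho\to\infty$. The issue is whether it closes uniformly in the image size and, if not, what remains.

**Existing results on splittings and relaxations of the Potts problem.** Directional splittings were combined with the alternating direction method of multipliers in [5, 15, 16]. The analysis in [11] concerns local minimizers. It includes a projection of the copies onto one image, with a distance bound whose constant is proportional to the number of pixels. General penalty estimates [3] depend on Lagrange multipliers. A multiplier bound independent of the grid is stated in [11], but Section 4.2 shows that its constant must depend on the grid. We know of no published worst-case estimate for the ratio of the two minima.

For finitely many labels and a pixelwise data term, expansion moves [4] and linear programming [12] approximate the Potts minimum within a factor of two. The linear program can be obtained by a Lagrangian decomposition into rows and columns [14]. That decomposition couples label indicators instead of gray values, and its guarantees do not apply here.

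On the geometric side, Friedrich [7] cuts simply connected planar $C^1$ domains into John domains while increasing the boundary length by a factor arbitrarily close to one. Goldman and Merlet [9] prove rigidity estimates for functionals that penalize simultaneous variation in two directions. In our setting the copies have no common jump set, and constructing one is the main task.

**Contributions.** (i) We show that the copies can be glued into one nearby image with at most $2+\eta$ times as many jumps, and that the constant two is optimal. (ii) We find the exact order of the worst-case gap in terms of the image size and the penalty.

Concerning (i), a wall of staggered bricks can block every line in the chosen directions without separating its two sides. The relaxation then places a second, smaller jump on the bricks at no cost. Iterating this hides almost half of the energy. The upper bound shows that asymptotically no configuration hides more. It uses random shifts in the manner of [1, 2] and threshold rounding as in [12]. The bricks are related to Venetian blind constructions [6].

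Concerning (ii), the extremal images consist of two large regions joined by thin channels. The classical rate $1/\rho$ sets in only at $\rho\approx n^3$.

**Organization of the paper.** Section 2 introduces the problems. Section 3 states the results and proves the upper bounds. Section 4 constructs the worst-case images, and Section 5 concludes.

## 2 The Potts problem and its quadratic penalty relaxation

### 2.1 Discretization

Images are real functions on $\Omega=\{0,\dots,n-1\}^2$, and $\|\cdot\|$ is the Euclidean norm. Distances between pixels are taken in the maximum norm. We fix pairwise non-parallel directions $a_1=(1,0)$, $a_2=(0,1)$, $a_3,\dots,a_S\in\mathbb Z^2\setminus\{0\}$, where $S\ge2$, and weights $\omega_s>0$. Put $\bar a=\sum_s|a_s|_\infty$.

An *edge* of direction $a_s$ is a pair $(x,x+a_s)$ of pixels of $\Omega$. Let $J_s(u)=\|\nabla_{a_s}u\|_0$ count the edges of this direction on which $u$ jumps. The Potts energy is
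$$P_\gamma(u)=\|Au-f\|^2+\gamma J(u),\qquad J(u)=\sum_s\omega_sJ_s(u).$$
For a tuple $\mathbf u=(u_1,\dots,u_S)$, the relaxation of [11] is
$$P_{\gamma,\rho}(\mathbf u)=\frac1S\sum_s\|Au_s-f\|^2+\gamma J(\mathbf u)+\rho D(\mathbf u),$$
where
$$J(\mathbf u)=\sum_s\omega_sJ_s(u_s),\qquad D(\mathbf u)=\sum_{s<s'}c_{s,s'}\|u_s-u_{s'}\|^2 .$$
The $c_{s,s'}$ are nonnegative, and the positive ones form a connected graph. Both energies attain their minima, since each reduces to finitely many least squares problems.

Constants $c,C>0$ depend only on the directions, the weights and the $c_{s,s'}$. Connectedness of the coupling, and replacing edges by axis-parallel paths, give respectively
$$\|u_s-u_{s'}\|^2\le CD(\mathbf u),\qquad J(u)\le C\,(J_1(u)+J_2(u)).\tag{1}$$

### 2.2 The worst-case ratio

Let $R_n(\rho)$ be the smallest number $R$ such that
$$\min P_\gamma\le R\,\min P_{\gamma,\rho}$$
for all $f$, all $\gamma>0$ and all linear $A$ with $\|A\|\le1$. Clearly $R_n(\rho)\ge1$. Other operators are covered by replacing $\rho$ with $\rho/\|A\|^2$. By scaling $f$, we may take $\gamma=1$ in all proofs.

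## 3 Analysis

### 3.1 Analytic results

Our first result says that no fixed penalty suits all image sizes, and it identifies the limiting loss.

**Theorem 1.** *For every $\rho\ge1$,*
$$2\le\sup_nR_n(\rho)\le2+\frac C{\log(1+\rho)}.$$

The second result gives the dependence on the image size.

**Theorem 2.** *There is $n_0$ such that, for all $n\ge n_0$ and $\rho\ge1$,*
$$c\min\Big\{1,\sqrt{\frac n\rho},\frac{n^2}\rho\Big\}\le R_n(\rho)-1\le C\min\Big\{1,\sqrt{\frac n\rho},\frac{n^2}\rho\Big\}.$$
*In particular, $R_n(\rho_n)\to1$ if and only if $\rho_n/n\to\infty$.*

The upper bounds are proved in Section 3.5. The lower bounds are proved in Section 4 and use only $A=\mathrm{id}$. Theorem 1 rests on a statement that involves neither $A$ nor $f$.

**Theorem 3.** *For every $\eta\in(0,1]$ and every tuple $\mathbf u$, there is an image $w$ with*
$$J(w)\le(2+\eta)J(\mathbf u),\qquad \|w-u_s\|^2\le e^{C/\eta}D(\mathbf u)\quad\text{for all }s.$$
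*This fails if $2+\eta$ is replaced by a number below two, whatever constant independent of $n$ replaces $e^{C/\eta}$.*

The image $w$ is constructed in Section 3.4, and optimality is shown in Section 4.1. The tuple need not be a minimizer, so the theorem also applies to the output of a splitting algorithm.

### 3.2 Estimates along lines and across scales

Let $g$ be a step function with $K\ge1$ jumps on a bounded or unbounded interval. Its *pieces* are its maximal intervals of constancy. Two pieces form a *visible pair* if every piece between them is shorter than both. The following count is the known edge bound for horizontal visibility graphs [10]. It is the source of the factor two.

**Lemma 4.** *There are at most $2K$ visible pairs. If $\psi:[0,\infty)\to[0,1]$, $\psi(0)=0$ and $0\le\ell\le L$, then*
$$\frac1L\int\psi(|g(t+\ell)-g(t)|)\,dt\le\sum_{\{I,I'\}\ \mathrm{visible}}\psi(|g(I)-g(I')|)+e(L),$$
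*where $e(L)=\frac2L\sum_{|I|<L}|I|$. Moreover, $\sum_{j\ge0}e(2^j)\le8K$.*

*Proof.* Let $I,I'$ be a visible pair with $I$ on the left. If $|I|\le|I'|$, then $I'$ is the first piece to the right of $I$ of length at least $|I|$. This gives at most $K$ pairs, and the other case is symmetric.

The points $t$ for which $t$ or $t+\ell$ lies in a piece shorter than $L$ contribute at most $e(L)$. Any other contributing pair of pieces has a gap shorter than $L$, so it is visible. It accounts for a set of $t$ of measure at most $L$. Finally, each of the $K+1$ pieces contributes at most $4$ to $\sum_je(2^j)$. ∎

The lemma applies to sequences, viewed as step functions with unit steps. Lines without jumps contribute nothing. From now on let $q_j=2^{-j/2}$. Summing a geometric series gives, for any function $\phi$ and any $\lambda>0$,
$$\sum_{j\in\mathbb Z}2^{-j}\,|\{|\phi|>\lambda q_j\}|\le2\lambda^{-2}\|\phi\|^2.\tag{2}$$

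We next pass from rows and columns to oblique directions. Let $u_1,u_2$ be finitely supported on $\mathbb Z^2$, and view them as functions on $\mathbb R^2$ that are constant on unit squares. Write $u=u_1$ and
$$\mathcal E=J_1(u_1)+J_2(u_2)+\|u_1-u_2\|^2,\qquad\Delta(x,h)=|u(x+h)-u(x)|.$$
With $h_j$ uniformly distributed on $[-2^j,2^j]^2$, define
$$T(\lambda)=\sum_{j\ge0}2^{-j}\,\mathbb E\,|\{x:\Delta(x,h_j)>\lambda q_j,\ \Delta(x,-h_j)>\lambda q_j\}|,$$
$$U(\lambda,\lambda')=\sum_{j\ge0}2^{-j}\,\mathbb E\,|\{x:\lambda q_j<\Delta(x,h_j)\le\lambda'q_j\}|.$$
Both sums are finite because $u$ has bounded support. A subscript $j$ denotes their $j$th terms.

**Lemma 5.** *For $0<\lambda<\lambda'$, we have $T(\lambda)\le C_\lambda\mathcal E$ and $U(\lambda,\lambda')\le C_{\lambda,\lambda'}\mathcal E$.*

*Proof.* (1) Let $U^1,U^2$ be defined like $U$, with $h_j$ projected onto the first or second axis. A number lies in $(\lambda q_j,\lambda'q_j]$ for boundedly many $j$. Lemma 4 on the rows therefore gives $U^1\le C_{\lambda,\lambda'}\mathcal E$. In $U^2$ we may replace $u$ by $u_2$ and $(\lambda,\lambda')$ by $(\lambda/2,2\lambda')$, unless $|u_1-u_2|>\lambda q_j/4$ at one of the two points. Lemma 4 and (2) give $U^2\le C_{\lambda,\lambda'}\mathcal E$.

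Put $N_j(\lambda)=2^{-j}\,\mathbb E\,|\{x:\Delta(x,h_j)>\lambda q_j\}|$. Consider an axis-parallel edge on which $u$ changes by more than $\lambda/2$. It is counted in $J_1(u_1)+J_2(u_2)$, or it has an endpoint where $|u_1-u_2|>\lambda/4$. There are thus at most $C_\lambda\mathcal E$ such edges, and $N_0(\lambda)\le C_\lambda\mathcal E$.

(2) Write $d_\pm=\Delta(x,\pm h)$ and $d=|u(x+h)-u(x-h)|$. Since $d\le d_++d_-$,
$$\mathbf 1[d_+>q,\ d_->q]+\mathbf 1[d>q/\sqrt2]\le\mathbf 1[d_+>q]+\mathbf 1[d_->q]+\mathbf 1[q/\sqrt2<d\le2q].$$
Take $h=h_j$ and $q=\lambda q_j$, and integrate. Since $2h_j$ is distributed like $h_{j+1}$, we get $\frac12T_j(\lambda)+N_{j+1}(\lambda)\le N_j(\lambda)+U_{j+1}(\lambda,3\lambda)$. Hence
$$T(\lambda)\le2N_0(\lambda)+2U(\lambda,3\lambda).\tag{3}$$

(3) Let $j\ge1$, $y=x+h_j$ and $\beta=\lambda'q_j$, and suppose $\lambda q_j<|u(x)-u(y)|\le\beta$. Consider the axis-parallel rectangle with diagonal $xy$. Let $z,z'$ be its other corners and $o$ its center.

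If $|u(z)-u(x)|\le4\beta$, then the change of $u$ along $xz$ or $zy$ lies in $(\lambda q_j/2,5\beta]$. The same holds for $z'$. Otherwise both $u(z)$ and $u(z')$ differ from $u(x)$ by more than $4\beta$. If then $|u(o)-u(x)|\le\frac52\beta$, the value $u(o)$ differs from both $u(z)$ and $u(z')$ by more than $\frac32\beta$. If not, it differs that much from both $u(x)$ and $u(y)$.

Now $\frac32\beta>\lambda'q_{j-1}$, and both half-diagonals are distributed like $h_{j-1}$. Each of the last two cases therefore contributes at most $\frac12T_{j-1}(\lambda')$. Thus
$$U(\lambda,\lambda')\le N_0(\lambda)+2(U^1+U^2)(\lambda/2,5\lambda')+T(\lambda').\tag{4}$$

(4) The function $T$ is nonincreasing, so the estimates (3) and (4) give
$$3T(27\lambda)\le T(\lambda)+T(3\lambda)+T(9\lambda)\le6N_0(\lambda)+2U(\lambda,27\lambda)\le C_\lambda\mathcal E+2T(27\lambda).$$
This bounds $T$ for every argument, and (4) then bounds $U$. ∎

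### 3.3 A preliminary image

We first obtain a single image without regard to the constant.

**Proposition 6.** *For every tuple $\mathbf u$, there is an image $v$ with $J(v)\le CJ(\mathbf u)$ and $\|v-u_s\|^2\le CD(\mathbf u)$ for all $s$.*

*Proof.* If $D(\mathbf u)=0$, take $v=u_1$. If $J(\mathbf u)=0$, let $v$ be the mean of $u_2$; then $u_1-v$ is the row average of $u_1-u_2$. Otherwise scale the values so that $D(\mathbf u)=J(\mathbf u)$.

It suffices to find, in the setting of Lemma 5, a function $v$ on $\mathbb Z^2$ with
$$J_1(v)+J_2(v)+\|v-u\|^2\le C\mathcal E.\tag{5}$$
Indeed, place $N\times N$ mirrored copies of $(u_1,u_2)$ side by side and extend by zero. By (1), $\mathcal E\le CN^2J(\mathbf u)+4Nn$. For large $N$, the restriction of $v$ to the best copy proves the proposition.

(1) *Exceptional squares.* Let $Q_j(x)$ be the dyadic square of side $2^j$ containing $x$. Put
$$X_j=\{x\in\mathbb R^2:\mathbb P(\Delta(x,h_j)\le q_j)<1/4\}.$$
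Then $\sum_j2^{-j}|X_j|\le2T(1)$. Call $p\in\mathbb R$ *popular* for a dyadic square $Q$ of side $2^j$ if
$$|\{y\in5Q:|u(y)-p|\le q_j\}|\ge|Q|,$$
where $5Q$ is the concentric dilate. If $y\in3Q\setminus X_j$, then $u(y)$ is popular for $Q$.

For $j\ge1$, call $Q$ *exceptional* if one of the following holds:

- $|X_j\cap3Q|\ge|Q|/4$;
- there are $p,p'$ with $3q_j<|p-p'|\le15q_j$, each popular for some dyadic square of side $2^j$ in $3Q$.

In the second case, $7Q$ contains two sets of area at least $4^j$ between which all differences of $u$ lie in $(q_j,17q_j]$. These pairs of points contribute at least $c2^j$ to $U_{j+3}(2,50)$. The dilates of squares of equal size have bounded overlap, so Lemma 5 gives
$$\sum_{Q\text{ exceptional}}\operatorname{side}(Q)\le C\mathcal E.\tag{6}$$

(2) *Definition of $v$.* For each $Q$ of side $2^j$, choose a maximal set $\mathcal L(Q)$ of popular numbers with mutual distances greater than $3q_j$. Suppose $Q$ is not exceptional and $p$ is popular for a child $Q'$ of $Q$. Since $5Q'\subset3Q$, some $y\in3Q\setminus X_j$ satisfies $|u(y)-p|\le q_{j-1}$. Hence $p$ lies within $5q_j$ of $\mathcal L(Q)$.

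For a pixel $x$, start with $p_0(x)=u(x)$, which is popular for $Q_0(x)$. For $j=1,2,\dots$, stop and set $v(x)=p_{j-1}(x)$ if $Q_j(x)$ is exceptional. Otherwise choose $p_j(x)\in\mathcal L(Q_j(x))$ within $5q_j$ of $p_{j-1}(x)$. If the process never stops, set $v(x)=\lim_jp_j(x)$.

(3) *Jumps.* Let $x,y$ be axis neighbors with $|u(x)-u(y)|\le3$. While both processes run, $|p_j(x)-p_j(y)|\le3q_j$. Indeed, induction gives the bound $10q_j+3q_{j-1}\le15q_j$, and $Q_j(x)$ is not exceptional.

If neither process stops, then $v(x)=v(y)$. Suppose the first stop occurs at level $j$ and that $Q_{j-1}(x)=Q_{j-1}(y)$. Then both processes stop at elements of the same list, and these must coincide. Thus $v$ jumps only where $u$ changes by more than $3$ or on the boundaries of children of exceptional squares. By the first step of Lemma 5 and by (6), there are at most $C\mathcal E$ such edges.

(4) *Distance.* For $x\in\mathbb R^2$, let $j\ge1$ be the first index for which $x\in X_j$ or $Q_j(x)$ is exceptional. For $i<j$, the number $u(x)$ is popular for $Q_i(x)$, and the same induction gives $|p_i(x)-u(x)|\le3q_i$. Hence $|v(x)-u(x)|\le3q_{j-1}+5\sum_{i\ge j}q_i\le Cq_j$. If there is no such $j$, then $v(x)=u(x)$. Therefore
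$$\|v-u\|^2\le C\sum_j2^{-j}|X_j|+C\sum_{Q\text{ exceptional}}\operatorname{side}(Q)\le C\mathcal E .$$
This proves (5). ∎

### 3.4 Gluing with the factor two

We will redraw each jump of $v$ at a length scale matched to its height. This loses almost nothing where only two values meet. The next lemma shows that this is the typical situation.

**Lemma 7.** *Let $v$ be an image on $\Omega$ with a most frequent value $p^*$. Then $\#\{v\ne p^*\}\le CnJ(v)$, and there are sets $Y_j\subset\Omega$, $j\ge0$, with the following properties.*

*(a) $\sum_j2^{-j}\#Y_j\le CJ(v)$.*

*(b) If $B\subset\mathbb Z^2$ is a square of side at most $2^j/1000$, then $v$ takes at most two values on $(B\cap\Omega)\setminus Y_j$. It takes at most one if $B\not\subset\Omega$.*

*(c) If $2^j\le n/2$ and $z\in\Omega\setminus Y_j$, then at least $4^j/3$ pixels within distance $2^j$ of $z$ have the value $v(z)$. If $2^j>n/2$, then $Y_j=\{v\ne p^*\}$.*

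*Proof.* Two pixels can have different values only if the row of the first or the column of the second contains a jump. For independent uniform pixels, the probability of different values is at least $n^{-2}\#\{v\ne p^*\}$. Hence $\#\{v\neq p^*\}\le n(J_1(v)+J_2(v))$. This also settles all scales $2^j>n/2$.

View $v$ as a function on $\tilde\Omega=[0,n)^2$. Let $\chi(x,y)$ indicate that $x,y\in\tilde\Omega$ and $v(x)\ne v(y)$. Call $(x,h)$ a *defect* if $\chi(x,x+h)=1$ and $x-h$ is not a point of $\tilde\Omega$ with value $v(x)$. By convexity of $\tilde\Omega$,
$$\mathbf 1[(x,h)\text{ is a defect}]+\chi(x-h,x+h)\le\chi(x,x+h)+\chi(x,x-h).$$
Telescoping as in the proof of (3) gives $\sum_j2^{-j}\,\mathbb E\,|\{x:(x,h_j)\text{ is a defect}\}|\le CJ(v)$.

For $2^j\le n/2$, call $x\in\tilde\Omega$ *good* if $(x,h_j)$ is a defect with probability at most $0.01$. Let $Y_j$ consist of the pixels containing no good point. Then (a) holds.

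For a good point $x$, let $\pi_{\rm in}\ge1/4$ be the probability that $x+h_j\in\tilde\Omega$. Let $\pi_{\rm eq}$ be the probability that, in addition, $v(x+h_j)=v(x)$. Symmetry of $h_j$ gives
$$\pi_{\rm in}-\pi_{\rm eq}\le0.01+\min\{\pi_{\rm eq},\ \mathbb P(x+h_j\in\tilde\Omega,\ x-h_j\in\tilde\Omega)\}.$$
Thus $\pi_{\rm eq}\ge\pi_{\rm in}/2-0.005\ge0.12$, which proves (c).

Moving $x$ within $B$ changes the law of $x+h_j$ by at most $0.001$ in total variation. Three good points with different values would therefore give $3(\pi_{\rm in}/2-0.007)\le\pi_{\rm in}$, which is false. If $B\not\subset\Omega$, the last probability in the display is at most $0.001$. Two good points with different values would then give $2(\pi_{\rm in}-0.013)\le\pi_{\rm in}$, which is also false. This proves (b). ∎

*Proof of the estimates in Theorem 3.* The cases $D(\mathbf u)=0$ and $J(\mathbf u)=0$ are covered by the proof of Proposition 6. Otherwise scale so that $D(\mathbf u)=J(\mathbf u)=:\mathcal J$. Let $v$ be given by Proposition 6, and let the $Y_j$ be given by Lemma 7.

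(1) *Random scales.* Fix an integer $\nu$ with $2^\nu\ge4000\bar a$, and let $m\ge\nu+2$ be even. Choose $j_1$ uniformly in $\{0,\dots,m-1\}$. For $k\ge0$, put
$$j_k=j_1+(k-1)m,\qquad\delta_k=q_{j_k},\qquad L_k=\max\{1,2^{j_k}\}.$$
Put $\delta_{-1}=\infty$, and $Y^k=Y_{j_k+\nu}$ for $k\ge1$. Each integer occurs among the $j_k$ with probability at most $1/m$. Hence
$$\mathbb E\sum_{k\ge1}\#Y^k/L_k\le C\mathcal J/m.\tag{7}$$

Choose $\xi$ uniformly in $[0,\delta_0)$. The *$k$-cells* are the intervals $\xi+\delta_k[l,l+1)$, $l\in\mathbb Z$. They are nested because $m$ is even. Two numbers *split at level $k$* if $k$ is the first level at which they lie in different cells. Define
$$G_{s,k}(\ell)=L_k^{-1}\,\#\{z:\ z,\,z+\ell a_s\in\Omega,\ \text{ $v(z)$ and $v(z+\ell a_s)$ split at level $k$}\}.$$
We claim that, for any integers $0\le\ell_k\le L_k$ depending only on $j_1$,
$$\mathbb E\sum_{k\ge0}G_{s,k}(\ell_k)\le2J_s(u_s)+C\mathcal J/m.\tag{8}$$

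Let $t=|v(z+\ell_ka_s)-v(z)|$, and let $t'$ be the same difference for $u_s$. Over $\xi$, the probability of splitting at level $k$ is at most $\min\{1,t/\delta_k\}\mathbf 1[t<\delta_{k-1}]$. Unless $|v-u_s|>\delta_k/4$ at one of the two pixels, this is at most $\phi_k(t)+\psi_k(t')$, where
$$\phi_k(t)=\frac t{\delta_k}\mathbf 1[t<\delta_k],\qquad\psi_k(t)=\mathbf 1[\delta_k/2\le t<2\delta_{k-1}].$$
Since $1/L_k\le2^{-j_k}$, the excluded pairs contribute at most $C\mathcal J/m$ by (2). For each fixed $t$,
$$\mathbb E\sum_k\phi_k(t)\le\frac4m,\qquad\mathbb E\sum_k\psi_k(t)\le1+\mathbb E\sum_k\mathbf 1[\delta_k/2\le t<2\delta_k]\le1+\frac4m.$$
On every line of direction $a_s$, apply Lemma 4 to $v$ with $\phi_k$ and to $u_s$ with $\psi_k$. The visible pairs do not depend on $j_1$, so they contribute at most $\frac8mJ_s(v)+(2+\frac8m)J_s(u_s)$. The terms $e(L_k)$ vanish for $k=0$, and for $k\ge1$ they contribute at most $\frac8m(J_s(v)+J_s(u_s))$. This proves (8).

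(2) *Definition of $w$.* Independently for each $k\ge1$, tile $\mathbb Z^2$ by squares of side $L_k$ with a uniform offset, and choose an independent $\theta_k$ uniformly in $(0,1)$. Let $Q_k^*(x)$ be the $\bar aL_k$-neighborhood of the tile containing $x$. Let $\mathcal L_k(x)$ be the set of values of $v$ on $(Q_k^*(x)\cap\Omega)\setminus Y^k$.

For an edge $(x,y)$, the two neighborhoods fit into a square of side $4\bar aL_k$. By Lemma 7(b), $\mathcal L_k(x)\cup\mathcal L_k(y)$ has at most two elements. If it has two, both neighborhoods lie in $\Omega$.

Let $Z=\sum_si_sa_s$, where the $i_s$ are independent and uniform in $\{0,\dots,L_k-1\}$, and put $\mu_x(F)=\mathbb P(x+Z\in F)$. We suppress the index $k$ here. Note that $\sum_x\mu_x(F)\le\#F$. For an edge $(x,y)$, both $\mu_x$ and $\mu_y$ are supported in $Q_k^*(x)\cap Q_k^*(y)$.

Start with $p_0(x)=v(x)$. At level $k\ge1$, the *candidates* are the elements of $\mathcal L_k(x)$ in the $(k-1)$-cell of $p_{k-1}(x)$.

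- If there is no candidate, stop and let $w(x)$ be the left endpoint of that cell.
- If there is one, take it as $p_k(x)$.
- If there are two, $p<p'$, take $p_k(x)=p$ when $\mu_x(\{v=p\})>\theta_k$, and $p_k(x)=p'$ otherwise.

If the process never stops, put $w(x)=\lim_kp_k(x)$. Whenever $p_k(x)$ is defined, $w(x)$ lies in the closure of its $k$-cell.

(3) *Values usually survive to the next level.* There are sets $W^k$, depending only on $j_1$, with $\#W^k\le C\#Y^k$ and the following property. If $x\notin W^k$ and $p_{k-1}(x)$ is defined, then $p_{k-1}(x)\in\mathcal L_k(x)\cap\mathcal L_k(y)$ for every edge $(x,y)$.

It suffices that $p_{k-1}(x)$ is taken outside $Y^k$ within distance $L_k-1$ of $x$. For $k=1$, take $W^1=Y^1$. For $k\ge2$, put $r=2^\nu L_{k-1}\le L_k/4$. We have $p_{k-1}(x)=v(z)$ for some $z\notin Y^{k-1}$ within distance $r$ of $x$.

If $r>n/2$, then $Y^k=Y^{k-1}$, and we take $W^k=\emptyset$. Otherwise, by Lemma 7(c), at least $r^2/3$ pixels within distance $2r$ of $x$ have this value. Let $W^k$ consist of the pixels that have at least $r^2/3$ elements of $Y^k$ within distance $2r$. Double counting gives $\#W^k\le75\,\#Y^k$.

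(4) *Jumps.* Let $y=x+a_s$. The edge *separates at level $0$* if $v(x)$ and $v(y)$ split at level $0$. There are $G_{s,0}(1)$ such edges. It *separates at level $k\ge1$* if $p_{k-1}(x)$ and $p_{k-1}(y)$ share a $(k-1)$-cell, and then either exactly one process stops or they enter different $k$-cells. An edge that never separates has $w(x)=w(y)$. Fix $k\ge1$ and drop it from the notation.

Suppose first that $\mathcal L(x)=\mathcal L(y)$. Separation requires that the list consists of two values $p<p'$ splitting at level $k$. It also requires that $\theta$ lies between $\mu_x(F)$ and $\mu_y(F)$, where $F=\{v=p\}$. With $Z'=Z-i_sa_s$,
$$\mu_y(F)-\mu_x(F)=\frac1L\,\mathbb E\big[\mathbf 1_F(x+Z'+La_s)-\mathbf 1_F(x+Z')\big].$$
The bracket is nonzero only if one of the two pixels lies in $Y$ or their values are $p$ and $p'$. Summing over $x$, the expected number of these separations over $\theta$ is at most $G_{s,k}(L)+2\#Y/L$.

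Suppose next that the lists differ. Then $x$ and $y$ lie in different tiles, which has probability at most $2\bar a/L$. If $x\notin W$, both lists contain $b=p_{k-1}(x)$, so they are $\{b\}$ and $\{b,b'\}$. Neither process stops, and separation requires that $b'$ is chosen. Every pixel in the supports of $\mu_x$ and $\mu_y$ has the value $b$ or lies in $Y$. Thus $\theta$ must lie within $\mu_x(Y)+\mu_y(Y)$ of $0$ or $1$. This event and the set $W$ are independent of the tiling. The expected number of these separations is therefore at most
$$\frac{2\bar a}L(\#W+4\#Y)\le C\,\#Y/L.$$

Summing over $k$ and $s$, and using (7) and (8), we obtain
$$\mathbb E\,J(w)\le(2+C/m)\mathcal J.\tag{9}$$

(5) *Distance.* If $w(x)\ne v(x)$, there is a first level $k\ge1$ at which the process stops or leaves the $k$-cell of $v(x)$. Then $|w(x)-v(x)|^2\le\delta_{k-1}^2=2^m/L_k$.

If $x\notin Y^k$, then $v(x)$ is a candidate at this level. Hence the list has two values that split at level $k$, and the other one is chosen. Over $\theta_k$, this has probability at most $\mathbb P(v(x+Z)\ne v(x))$. Consider the path $x,\ x+i_1a_1,\ \dots,\ x+Z$. If $v$ changes along it, then a vertex lies in $Y^k$ or two consecutive vertices carry the two listed values. Summing over $x$, the expected number of pixels whose first such level is $k$ is at most
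$$\mathbb E\Big[(S+1)\#Y^k+\sum_s\sum_{\ell<L_k}G_{s,k}(\ell)\Big],$$
and the same holds conditionally on $j_1$. Multiplying by $2^m/L_k$ and applying (7) and (8) gives $\mathbb E\|w-v\|^2\le C2^m\mathcal J$.

Together with (9), this shows that some realization satisfies
$$J(w)+\frac{\|w-v\|^2}{m2^m}\le(2+C/m)\mathcal J.$$
Choose $m$ of order $C/\eta$, use $\|v-u_s\|^2\le C\mathcal J$, and undo the scaling. ∎

### 3.5 Upper bounds for the worst-case ratio

Fix a tuple $\mathbf u$. Write $P=P_{1,\rho}(\mathbf u)=F+J+\rho D$, where $F$ is the data term, $J=J(\mathbf u)$ and $D=D(\mathbf u)$.

*Proof of the upper bound in Theorem 1.* The image $w$ of Theorem 3 satisfies
$$P_1(w)\le2F+(2+\eta)J+2e^{C/\eta}D.$$
For $\rho\ge e^C$, take $\eta=C/\log\rho$ to get $P_1(w)\le(2+\eta)P$. For $1\le\rho<e^C$, the choice $\eta=1$ bounds the ratio by a constant. ∎

*Proof of the upper bound in Theorem 2.* The constant bound follows from Theorem 1. For the other two, we quantize the image $v$ of Proposition 6. This is a randomized form of the coarea argument behind the piecewise Poincaré inequality [8].

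Call an edge of direction $a_s$ *closed* if $u_s$ does not jump on it. Let $V$ be the sum of $|v(x)-v(y)|$ over all closed edges. At most $CJ$ terms are nonzero, and each is at most $|v-u_s|(x)+|v-u_s|(y)$. By the Cauchy–Schwarz inequality, $V\le C\sqrt{JD}$.

In each component of the graph of closed edges, choose a value $p$ taken by $v$, with $p=p^*$ when possible. For $q>0$ and one $\theta$ uniform in $(0,1)$, define on that component
$$w=p+q\lfloor v/q+\theta\rfloor-q\lfloor p/q+\theta\rfloor.$$
Then $\mathbb Ew=v$, and $w(x)$ has variance at most $q\min\{q,|v(x)-p|\}$. We have $|v-p|\le V$ everywhere, and $w=v$ on $\{v=p^*\}$. Lemma 7 gives
$$\mathbb E\|w-v\|^2\le\min\{Cq^2nJ,\ qn^2V\}.$$
A closed edge is cut with probability at most $|v(x)-v(y)|/q$, so $\mathbb EJ(w)\le J+CV/q$. Also $\|Av-f\|^2\le F+C\sqrt{FD}+CD\le F+C\sqrt{PD}$. Since $w$ is unbiased,
$$\min P_1\le F+J+C\sqrt{PD}+CV/q+\min\{Cq^2nJ,\ qn^2V\}.$$

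We have $C\sqrt{PD}\le\rho D/2+CP/\rho$. For $q=(n\rho)^{-1/4}$, the last two terms total at most $\rho D/2+C\sqrt{n/\rho}\,J$. For $q=1/n$, they total at most $\rho D/2+Cn^2J/\rho$. Hence
$$\min P_1\le\big(1+C\min\{\sqrt{n/\rho},\,n^2/\rho\}\big)P.\qquad∎$$

## 4 Worst-case images

Throughout this section, $A=\mathrm{id}$ and $\gamma=1$.

### 4.1 Brick labyrinths

*Proof of the lower bound in Theorem 1.* Write $a_s=(\alpha_s,\beta_s)$. After changing signs, $\alpha_s>0$ for $s\ne2$. Put $\kappa=\sum_s\omega_s\alpha_s$. Fix $\rho$, integers $k\ge1$ and $r\ge2$, and a multiple $M$ of $r\prod_{s\ne2}\alpha_s$. We let $N\to\infty$ through multiples of $2r$. The symbols $O$ and $o$ refer to this limit.

(1) *The image.* For $0\le i\le k$, put
$$H_i=N^{3(k-i)+2},\qquad B_i=H_i/N,\qquad t_i^2=N/B_i,\qquad n=H_0.$$
The *wall* of generation $0$ is $\{n/2\}\times[0,n)$. Let $\{X\}\times I$ be a wall of generation $i-1<k$. For each interval $[lH_i,(l+1)H_i)\subset I$, $l\in\mathbb Z$, choose $d\in\{1,\dots,r\}$ with $d\equiv l\pmod r$, and attach to the wall the *brick*
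$$[X+dMH_i,\ X+dMH_i+B_i)\times[lH_i,(l+1)H_i).$$
The brick and its two vertical sides have generation $i$, and these sides are again walls. Set
$$f=t_0\mathbf 1[x_1\ge n/2]+\sum_{i=1}^kt_i\sum_{\text{bricks of generation }i}\mathbf 1_{\text{brick}}.$$

The walls of generation $i$ have total length $2^in$. Their abscissas have the form $n/2+\sum_{l=1}^i(d_lMH_l+e_lB_l)$ with $e_l\in\{0,1\}$, so there are $O(1)$ of them. We call $(d_l,e_l)_{l\le i}$ the *address* of the wall. Its descendants lie within horizontal distance $O(H_{i+1})$, and its ancestors at distance at least $MH_i$. If neither of two addresses, of generations $i$ and $i'$, extends the other, their abscissas differ by at least $0.9\max\{B_i,B_{i'}\}$ for large $N$.

(2) *Lines.* For $s\ne2$, we consider lines $x+\mathbb Zb$ meeting $\Omega$, where
$$b=a_s\qquad\text{or}\qquad b=\tilde a_s:=(M/\alpha_s)a_s+a_2.$$
There are $O(n)$ such lines. A half-open vertical segment of integer length $H$ is crossed by $b_1H$ lattice lines of direction $b=(b_1,b_2)$.

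Call a line *regular* if, for every $i$, its height at every abscissa of generation $i$ is at least $H_i/\sqrt N$ away from $H_i\mathbb Z$. Only $O(n/\sqrt N)$ lines are irregular, and every line meets $O(1)$ bricks.

Within horizontal distance $B_i$ of an abscissa of generation $i$, a regular line stays in one strip $lH_i<x_2<(l+1)H_i$. If it meets a brick, it therefore crosses both vertical sides and also the wall to which the brick is attached. Along the line, $f$ is a constant plus one step $\pm t_i\mathbf 1[x_1\ge X]$ for each crossed wall. The line crosses at most one wall with a given address.

Suppose a regular line of slope $\sigma$ crosses a wall of generation $i-1$ at height $y$. It meets an attached brick with offset $d$ exactly when
$$\lfloor y/H_i+\sigma Md\rfloor\equiv d\pmod r.$$
For $b=a_s$ we have $\sigma M\equiv0\pmod r$, so the line meets exactly one attached brick. For $b=\tilde a_s$ we have $\sigma M\equiv1\pmod r$, so it meets none unless $\lfloor y/H_i\rfloor\equiv0\pmod r$.

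(3) *The relaxed energy.* Put $u_2=f$. Its vertical jumps lie on horizontal sides of bricks, so $J_2(u_2)=O(n/N)$. For $s\ne2$, put $u_s=f$ on the irregular lines of direction $a_s$. On a regular line, every crossed wall of generation $i<k$ has a crossed descendant of generation $k$. Define $u_s$ by moving the step of that wall to the abscissa of such a descendant.

Each move changes $O(H_{i+1})$ pixels by $t_i$, and $t_i^2H_{i+1}=1/N$. Hence $\|u_s-f\|^2=O(n/N)$ and $J_s(u_s)\le\alpha_s2^kn+o(n)$. Therefore
$$\min P_{1,\rho}\le\kappa2^kn+o(n).\tag{10}$$

(4) *The Potts energy.* Let $w$ be any image and $s\ne2$. A crossing of a wall by a regular line of direction $\tilde a_s$ is *bare* if the line meets no brick attached to that wall. By step (2), the number of bare crossings is at least
$$M(1-1/r)(2^{k+1}-1)n-o(n).$$

Assign to a bare crossing of generation $i$ at abscissa $X$ the pixels of its line with $|x_1-X|\le B_i/3$. By the spacing in step (1), these windows are disjoint and contain no other crossed wall. In each window, $f$ takes two values at distance $t_i$, each on at least $B_i/(4M)$ pixels. Thus $w$ jumps in the window, or the window contributes at least $N/(8M)$ to $\|w-f\|^2$.

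A step $\tilde a_s$ inside a window decomposes within $\Omega$ into $M/\alpha_s$ steps $a_s$ and one step $a_2$. Hence the number of bare crossings is at most
$$\frac M{\alpha_s}J_s(w)+J_2(w)+\frac{8M}N\|w-f\|^2.$$
Multiply by $\omega_s\alpha_s/M$ and sum over $s\ne2$. For large $N$ we obtain
$$\kappa(1-1/r)(2^{k+1}-1)n-o(n)\le(1+C/M)P_1(w).$$
Together with (10), this yields
$$\sup_nR_n(\rho)\ge\frac{(1-1/r)(2-2^{-k})}{1+C/M}.$$
Now let $M\to\infty$, and then $r,k\to\infty$. ∎

*Proof of optimality in Theorem 3.* Suppose the estimates held with a factor $\lambda<2$ and a distance constant $C'$. Then $P_1(w)\le\frac32F+\lambda J+3C'D$. For large $\rho$ this gives $\sup_nR_n(\rho)\le\max\{\frac32,\lambda\}<2$, a contradiction. ∎

### 4.2 Thin channels

*Proof of the lower bound in Theorem 2.* Let $K$ be an integer with $1\le K\le c_1n$, where $c_1>0$ is sufficiently small. Put
$$M=\bar a,\quad\ell=\lfloor n/(4K)\rfloor,\quad n_1=\lfloor n/3\rfloor,\quad\omega_0=\min\{1,\omega_1,\omega_2\},\quad t^2=\omega_0K/n^2.$$

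(1) *The image.* The columns $n_1\le x_1\le n_1+\ell$ form a barrier between a left and a right *room*. Put $\zeta(x)=Mx_2-(x_1-n_1)$. For $j=1,\dots,K$, the $j$th *channel* consists of the barrier pixels with $0\le\zeta(x)-2M^2j\le M$. It is a staircase path of at most $2(\ell+1)\le n$ pixels joining the rooms.

Pixels in the rooms and channels are *free*, and the others are *solid*. On free pixels, let $g$ equal $0$ in the left room, $t$ in the right room, and $t(x_1-n_1)/\ell$ in the channels. Set $f=g$ on free pixels and $f=H$ on solid pixels, where $H=3(1+2\sum_s\omega_s)^{1/2}$.

Let $J_0\le Cn$ be the weighted number of edges between free and solid pixels. Let $\bar g$ be the mean of $g$, and put $\sigma^2=\|g-\bar g\|^2$. Then $cK\le\sigma^2\le\omega_0K$.

(2) *The Potts energy.* We claim that $\min P_1=J_0+\sigma^2$. This value is attained by replacing $g$ with $\bar g$.

Given any $w$, let $w'$ be its restriction to the free pixels, truncated to $[0,t]$. An edge between a free and a solid pixel is a jump of $w$ unless $|w-f|\ge H/3$ at an endpoint. By the choice of $H$, the data term at such a pixel pays for all its edges and for its error after truncation. Hence
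$$P_1(w)\ge J_0+\|w'-g\|^2+\omega_0k,$$
where $k$ is the number of axis-parallel jumps of $w'$. If $k\ge K$, the claim follows.

Suppose $k<K$. Prolong the channels horizontally to $K$ disjoint paths across $\Omega$. One path and one column of each room have no jump. Thus $w'$ takes a single value on all paths and all rows of the rooms that have no jump. At most $2kn$ free pixels remain. Therefore $\|w'-g\|^2\ge\sigma^2-2knt^2\ge\sigma^2-\omega_0k$, which proves the claim.

(3) *The relaxed energy.* A step $a_s$ changes $\zeta$ by a nonzero integer of modulus less than $M^2$. A run of consecutive free pixels in direction $a_s$ therefore meets at most one channel, in at most $M+1$ pixels. For small $c_1$ it cannot meet both rooms, and $g$ varies on it by at most $Ct/\ell$.

Let $g_s$ be constant on each maximal run and equal to a value of $g$ on that run. Use the value of the room if the run meets one. Then $g_s=g$ in the rooms, and
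$$\|g_s-g\|^2\le CK\ell\,(t/\ell)^2\le CK^3/n^3\le\sigma^2/4,$$
again for small $c_1$.

For $0<\tau\le1$, put $u_s=\bar g+\tau(g_s-\bar g)$ on free pixels and $u_s=H$ on solid pixels. Then $J(\mathbf u)\le J_0$, $\|u_s-f\|\le(1-\tau/2)\sigma$ and $D(\mathbf u)\le C\tau^2K^3/n^3$. Optimizing over $\tau$ gives
$$\min P_1-\min P_{1,\rho}\ge\sup_{0<\tau\le1}\Big(c\tau K-C\rho\tau^2\frac{K^3}{n^3}\Big)\ge c\min\Big\{K,\frac{n^3}{\rho K}\Big\}.\tag{11}$$
Finally, $\min P_{1,\rho}\le Cn$. For $\rho\ge n^3$ take $K=1$, and otherwise take $K=\lfloor\min\{c_1n,\sqrt{n^3/\rho}\}\rfloor$. This gives the asserted bound. ∎

**A consequence for the choice of the penalty.** Theorem 4(ii) and (iii) of [11] (arXiv numbering) would give $D(\mathbf u)\le C\|f\|^2/\rho^2$ for global minimizers when $A=\mathrm{id}$, with $C$ independent of $n$. This would imply $\min P_{1,2\rho}\le\min P_{1,\rho}+C\|f\|^2/\rho$. Summing over doublings of $\rho$ and using Theorem 2 would bound the gap by $2C\|f\|^2/\rho$.

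For $K=1$ and $\rho\ge n^3$, however, we have $\|f\|^2\le Cn^2$, while the gap is at least $cn^3/\rho$ by (11). That tolerance rule therefore needs a constant depending on the grid. Its proof uses a multiplier whose image under the transposed constraint matrix is constant on the directional intervals, and such a multiplier need not exist. This does not affect the convergence of Algorithm 1 of [11] for fixed $\rho$.

## 5 Conclusion

For the quadratic penalty relaxation of the Potts problem, the limits of large penalty and large images do not commute. On a fixed grid the worst-case ratio tends to one, whereas over all grids it tends to two. The relaxation becomes uniformly accurate exactly when the penalty outgrows the image width, and Theorem 2 gives the order of the gap in every regime.

These results concern scalar images on square grids. We do not know whether the term $1/\log(1+\rho)$ in Theorem 1 is sharp, and we have not treated volume data.

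## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45 (1998).

[2] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41 (1994).

[3] D. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods.* Academic Press, 1982.

[4] Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.* 23 (2001).

[5] X. Cai, J. H. Fitschen, M. Nikolova, G. Steidl, M. Storath. Disparity and optical flow partitioning using extended Potts priors. arXiv:1405.1594.

[6] K. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53 (1986).

[7] M. Friedrich. On a decomposition of regular domains into John domains with uniform constants. arXiv:1605.00130.

[8] M. Friedrich. A piecewise Korn inequality in SBD and applications to embedding and density results. arXiv:1604.08416.

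[9] M. Goldman, B. Merlet. Non-convex functionals penalizing simultaneous oscillations along independent directions: rigidity estimates. arXiv:1905.07905.

[10] G. Gutin, T. Mansour, S. Severini. A characterization of horizontal visibility graphs and combinatorics on words. *Physica A* 390 (2011).

[11] L. Kiefer, M. Storath, A. Weinmann. Iterative Potts minimization for the recovery of signals with discontinuities from indirect measurements – the multivariate case. arXiv:1812.00862.

[12] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49 (2002).

[13] D. Mumford, J. Shah. Optimal approximations by piecewise smooth functions and associated variational problems. *Comm. Pure Appl. Math.* 42 (1989).

[14] B. Savchynskyy. Discrete graphical models – an optimization perspective. arXiv:2001.09017.

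[15] M. Storath, A. Weinmann. Fast partitioning of vector-valued images. *SIAM J. Imaging Sci.* 7 (2014).

[16] M. Storath, A. Weinmann, J. Frikel, M. Unser. Joint image reconstruction and segmentation using the Potts model. *Inverse Problems* 31 (2015).
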